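# Estimation of very small misclassification probabilities for a distance-based classifier in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the misclassification probability of the Euclidean distance-based classifier can be if it is to be estimated with vanishing relative error from training samples of sizes of order $n$. The populations are generated by independent sub-Gaussian factors with unknown distributions and unknown, possibly rectangular, loading matrices. Their covariance matrices may differ, but have eigenvalues bounded away from zero and infinity. The dimension $p$ is arbitrary. Let the mean difference be spread over at least $m$ factors, and let the standardized separation be of order $\tau$, where $\tau$ is at least a positive power of $n$. We prove that a uniformly ratio-consistent estimator exists if and only if $\tau^2=o(N)$, for an explicit threshold $N=N(n,p,m)$ with infinitely many regimes. In this range the logarithm of the error probability is of order $-\tau^2$. With no condition on the direction of the mean difference, the threshold is $\min\{n,(p/n)^{1/3}\}$. The general threshold is attained by a hierarchy of estimators. The first two are normal plug-in estimators, and the others insert cumulants of the leave-one-out scores into Cramér's series.

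*Key words and phrases.* Cramér series, cross-validation, minimax lower bound, probability of misclassification, relative error.

## 1. Introduction

An observation $\mathbf x\in\mathbb R^p$ is to be assigned to one of two populations, $G_1$ and $G_2$. For $g=1,2$, independent training observations $\mathbf x_{g1},\dots,\mathbf x_{gn_g}$ are drawn from $G_g$, with sample mean $\bar{\mathbf x}_g$ and unbiased sample covariance matrix $\mathbf S_g$. The distance-based classifier of Chan and Hall [3] and Aoshima and Yata [1] computes

$$W=\{2\mathbf x-(\bar{\mathbf x}_1+\bar{\mathbf x}_2)\}^\top(\bar{\mathbf x}_1-\bar{\mathbf x}_2)+n_1^{-1}\operatorname{tr}(\mathbf S_1)-n_2^{-1}\operatorname{tr}(\mathbf S_2)\tag{1.1}$$

and chooses $G_1$ when $W>0$. We put $n=n_1$ and study

$$e=\Pr(W\le0\mid\mathbf x\sim G_1),\qquad e_c=\Pr(W\le0\mid\mathbf x\sim G_1,\ \text{training data}).$$

Errors of the other kind are treated by exchanging the labels.

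Watanabe, Hyodo, Yamada and Seo [16] refined the normal approximation of [1] for $e$. They showed that the resulting plug-in estimator and leave-one-out cross-validation (CV) both have absolute error $o_p(1)$ without normality. They kept the standardized separation of the populations bounded, since otherwise $e\to0$.

Growing separation, however, is the usual reason for measuring many features, and an absolute error $o_p(1)$ does not distinguish $e=10^{-3}$ from $e=10^{-30}$. We therefore call an estimator $\hat e$ *ratio consistent* if $\hat e/e\to1$ in probability. The CV estimator is a multiple of $1/n$, so it cannot be ratio consistent once $ne\to0$. Our objective is to find how far below $1/n$ any estimator can reach.

We solve this problem for independent sub-Gaussian factors, well-conditioned covariance matrices and comparable sample sizes. Suppose that the standardized separation is of order $\tau\ge n^\alpha$ for some $\alpha>0$, and that the mean difference is spread over at least $m\ge1$ factors. Then uniformly ratio-consistent estimation is possible if and only if $\tau^2=o(N)$, where

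$$N=\max_{k\ge1}\ \min\Big\{n^{1/k},\ m_k+(m_k^2\,p/n)^{1/3}\Big\},\qquad m_k=m^{(k-1)/(k+1)}.\tag{1.2}$$

In this range $\log(1/e)$ is of order $\tau^2$. The terms $k=1$ and $k=2$ of (1.2) correspond to the normal approximations of [1] and [16], and the later terms correspond to new estimators. High dimension helps: when $p\ge n^4$, the whole range $\tau^2=o(n)$ is covered. The necessity is a minimax statement, and its proof for non-normal populations uses loading matrices with more columns than rows.

Extreme value methods also extrapolate beyond the data, under a model for the tail of the score; see de Haan and Ferreira [10] and, for classification, Gruffaz, Fawad and Nevalainen [9]. Here the information about the tail comes from the factor structure and the dimension. Our approximation uses the tilting method and the series of Cramér [5] (see Petrov [14]). Truncated and empirical cumulant generating functions were used in saddlepoint approximations by Easton and Ronchetti [7] and Feuerverger [8]. Our lower bound combines the mixture method of Ingster and Suslina [12] with a hidden non-normal direction, as in Diakonikolas, Kane and Stewart [6].

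Section 2 gives the estimators, their accuracy and the lower bound. Section 3 evaluates the threshold in special cases, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. Estimators of small misclassification probabilities

**2.1. Statistical model.** Fix $L\ge2$. We let $n\to\infty$ with $L^{-1}\le n_1/n_2\le L$, and the dimension and the populations may depend on $n$. As in Bai and Saranadasa [2], an observation from $G_g$ has the form $\boldsymbol\mu_g+\boldsymbol\Gamma_g\mathbf z$, where $\boldsymbol\Gamma_g$ has $p$ rows and any finite number of columns. Put $\boldsymbol\Sigma_g=\boldsymbol\Gamma_g\boldsymbol\Gamma_g^\top$, $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$, and

$$s^2=\boldsymbol\delta^\top\boldsymbol\Sigma_1\boldsymbol\delta+s_0^2,\qquad s_0^2=\frac{\operatorname{tr}(\boldsymbol\Sigma_1^2)}{n_1}+\frac{\operatorname{tr}(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)}{n_2},\qquad t=\frac{\boldsymbol\delta^\top\boldsymbol\delta}{2s}.$$

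We call $t$ the standardized separation. For real $m\ge1$ and $\tau\ge1$, let $\mathcal P=\mathcal P(n_1,n_2,p,m,\tau)$ be the class of pairs of populations that have a representation satisfying the following conditions.

(C1) In each population the components of $\mathbf z$ are independent, with $\mathrm E(z_i)=0$, $\mathrm E(z_i^2)=1$ and $\mathrm E\exp(z_i^2/L^2)\le2$.

(C2) The eigenvalues of $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$ lie in $[L^{-1},L]$.

(C3) $\max_i(\boldsymbol\Gamma_1^\top\boldsymbol\delta)_i^2\le m^{-1}\boldsymbol\delta^\top\boldsymbol\Sigma_1\boldsymbol\delta$.

(C4) $\tau\le t\le2\tau$.

The distributions of the factors may vary between components and between populations. Condition (C3) is a quantitative counterpart of the Hadamard product condition (A4) of [16]. It is no restriction when $m=1$. Normal populations satisfy it for every $m$, because a normal factor can be split into arbitrarily many.

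All asymptotic statements are uniform over $\mathcal P$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the populations. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Define

$$\rho=\min\{1,\ \tau\sqrt{n/p}\}.$$

By (C2), $s^2\asymp\boldsymbol\delta^\top\boldsymbol\delta+p/n=2ts+p/n$. Hence

$$s\asymp\tau+\sqrt{p/n}\asymp\tau/\rho,\qquad\boldsymbol\delta^\top\boldsymbol\delta\asymp\tau^2/\rho,\qquad\boldsymbol\delta^\top\boldsymbol\Sigma_1\boldsymbol\delta/s^2\asymp\rho.\tag{2.1}$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Up to relative changes $O(n^{-1})$ in the variance, the approximation of [1] is $\Phi\{-\boldsymbol\delta^\top\boldsymbol\delta/(2s_0)\}$ and that of [16] is $\Phi(-t)$. Thus $\rho$ measures the share of the variance term added in [16].

**2.2. Approximation with small relative error.** For $j\ge3$, let $\kappa_j$ be the $j$-th cumulant of $-\boldsymbol\delta^\top(\mathbf x-\boldsymbol\mu_1)/s$ when $\mathbf x\sim G_1$. Cramér's coefficients $\lambda_j=\lambda_j(\kappa_3,\dots,\kappa_j)$ are the polynomials defined by the formal identities

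$$A(h)=\sum_{j\ge3}\frac{\kappa_jh^j}{j!},\qquad\zeta=h+A'(h),\qquad D(\zeta)=\sum_{j\ge3}\lambda_j\zeta^j=A(h)+\frac{A'(h)^2}{2}.\tag{2.2}$$

For example, $\lambda_3=\kappa_3/6$ and $\lambda_4=(\kappa_4-3\kappa_3^2)/24$. In general, $\lambda_j-\kappa_j/j!$ consists of monomials of degree at least two in $\kappa_3,\dots,\kappa_{j-1}$. Put

$$V_j=\frac{\tau^j}{\sqrt n},\qquad B_j=m\Big(\frac{\tau^2\rho}{m}\Big)^{j/2},\qquad\omega=\rho\Big(\frac{\tau^2\rho}{m}\Big)^{1/2},\qquad\vartheta=\frac{\tau+\tau^2\rho}{\sqrt n}.$$

We shall see that $V_j$ is the cost of estimating the term of order $j$, and $B_j$ is the cost of omitting it. The quantity $\omega$ is a Berry–Esseen error, which allows for discrete factors.

**Theorem 2.1.** *There is a constant $c_*>0$, depending only on $L$, such that the following hold.*

(i) *If $\tau^2\rho\le c_*m$ and $\vartheta\to0$, then the series $D(t)$ converges and*

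$$\mathrm E\left|\frac{e_c}{\Phi(-t)\exp\{D(t)\}}-1\right|=O(\vartheta+\omega).$$

*In particular, $e=\Phi(-t)\exp\{D(t)\}\{1+O(\vartheta+\omega)\}$. Moreover, $D(t)=\sum_{j=3}^k\lambda_jt^j+O(B_{k+1})$ for each fixed $k\ge2$.*

(ii) *If both populations are normal, then $\log e=\log\Phi(-t)+O(V_1+V_1^2)$, with no restriction on $\tau\ge1$.*

*Proof.* See Appendix B.

**2.3. Estimators and their ratio consistency.** The first estimator omits $\boldsymbol\delta^\top\boldsymbol\Sigma_1\boldsymbol\delta$ and uses standard unbiased statistics (see [4] and [11]). Let $Q$ be the average of $\{(\mathbf x_{1i}-\mathbf x_{1j})^\top(\mathbf x_{1k}-\mathbf x_{1l})\}^2/4$ over distinct $i,j,k,l$. Define

$$\hat\mu=|\bar{\mathbf x}_1-\bar{\mathbf x}_2|^2-\frac{\operatorname{tr}(\mathbf S_1)}{n_1}-\frac{\operatorname{tr}(\mathbf S_2)}{n_2},\qquad\hat s_0^2=\frac Q{n_1}+\frac{\operatorname{tr}(\mathbf S_1\mathbf S_2)}{n_2},\qquad\hat e_1=\Phi\Big(-\frac{\hat\mu}{2\hat s_0}\Big).$$

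The other estimators use the leave-one-out scores. Let $W^{(-i)}$ be (1.1) evaluated at $\mathbf x=\mathbf x_{1i}$ after $\mathbf x_{1i}$ has been removed from the training data. Let $\bar W$ and $s_W$ be the mean and standard deviation of the empirical distribution of these $n$ scores. Put $\hat t=\bar W/s_W$, and let $\hat\kappa_j$ be the $j$-th cumulant of the empirical distribution of $(\bar W-W^{(-i)})/s_W$. For $k\ge2$, define

$$\hat e_k=\Phi(-\hat t)\exp\Big\{\sum_{j=3}^k\lambda_j(\hat\kappa_3,\dots,\hat\kappa_j)\,\hat t^{\,j}\Big\}.\tag{2.3}$$

An estimator is set equal to $1$ if a denominator vanishes. None of these estimators attempts to recover the loadings or the factors. Put

$$R_k=V_k+B_{k+1}\qquad(k\ge1).$$

**Theorem 2.2.** *Fix $k\ge1$ and assume $R_k\to0$. Then $\omega\to0$ and*

$$\hat e_k/e=1+O_p(R_k+\omega),\qquad\hat e_k/e_c=1+O_p(R_k+\omega).$$

*Proof.* See Appendix C.

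When the estimation error dominates, we also obtain its limiting distribution.

**Proposition 2.1.** *Fix $k\ge3$. Assume $\tau\to\infty$, $V_k\to0$ and $B_{k+1}+\omega=o(V_k)$. Then $\sqrt{k!\,n}\ \hat t^{-k}\log(\hat e_k/e)$ converges in distribution to $\mathcal N(0,1)$.*

*Proof.* See Appendix D.

Under these assumptions, $\hat e_k\exp\{\pm\Phi^{-1}(0.975)\,\hat t^{\,k}/\sqrt{k!\,n}\}$ are the endpoints of an asymptotic 95% confidence interval for $e$.

**2.4. Lower bound and the exact threshold.** In this subsection we use the following condition.

(A1) $\tau\ge n^\alpha$ for a fixed $\alpha\in(0,1)$.

Put $K=\lceil1/\alpha\rceil$ and $R=\min_{1\le k\le K}R_k$. An estimator may now be any function of the training data and of $(L,m,\tau)$.

**Theorem 2.3.** *Assume* (A1).

(i) *If $\limsup R>0$, no estimator of $e$ is ratio consistent uniformly over $\mathcal P$.*

(ii) *If $R\to0$ and $\omega=o(R)$, no estimator satisfies $\hat e/e=1+o_p(R)$ uniformly over $\mathcal P$. Thus $R$ is then the minimax rate of the relative error.*

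*Proof.* See Appendix E.

For example, if $R\to0$ and $m\ge n\rho^3$, then $R\ge B_3=\tau^2\omega$ for large $n$, so (ii) applies. We now state the main result.

**Theorem 2.4.** *Assume* (A1), *and define $N$ by* (1.2). *An estimator of $e$ that is ratio consistent uniformly over $\mathcal P$ exists if and only if $\tau^2=o(N)$. In that case $\hat e_k$, with $k\le K$ minimizing $R_k$, is such an estimator, and $\log(1/e)=\{1+o(1)\}t^2/2$.*

*Proof.* By Theorems 2.2 and 2.3, such an estimator exists if and only if $R\to0$. We have

$$V_k=\Big(\frac{\tau^2}{n^{1/k}}\Big)^{k/2},\qquad B_{k+1}^{2/(k+1)}=\frac{\tau^2\rho}{m_k}=\min\bigg[\frac{\tau^2}{m_k},\ \Big\{\frac{\tau^2}{(m_k^2p/n)^{1/3}}\Big\}^{3/2}\bigg].$$

The terms of (1.2) with $k>K$ are at most $\tau^2$. Hence $R\to0$ is equivalent to $\tau^2=o(N)$. In that case Theorem 2.1 applies and gives $D(t)=O(\tau^2\omega)=o(t^2)$. □

The order can be chosen from the data at the price of one logarithm. Let $\hat k$ be the largest $k\in\{2,\dots,K\}$ with $|\hat t|^k\le\sqrt n/\log n$, and let $\hat k=1$ if there is none.

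**Corollary 2.1.** *Assume* (A1) *and $R\log n\to0$. Then $\hat e_{\hat k}$ is ratio consistent.*

*Proof.* It suffices to consider subsequences on which $R=R_{k_0}$ for a fixed $k_0$ and every $V_k$ has a limit in $[0,\infty]$. Let $k_1$ be the largest $k\le K$ with $V_k\to0$. Since $\hat t/t\to1$ by Lemma A.3, we have $k_0\le\hat k\le k_1$ with probability tending to one. For large $n$, $B_j$ decreases in $j$, so $R_k\to0$ for each of these $k$. Theorem 2.2 completes the proof. □

## 3. Special cases

**3.1. Size of the threshold.** The following three cases show the separate effects of dimension, normality and spread.

**Corollary 3.1.** *Assume* (A1). *In each of the following cases, uniformly ratio-consistent estimation of $e$ is possible if and only if the stated condition holds.*

(i) *For $m=1$: $\tau^2=o(\min\{n,(p/n)^{1/3}\})$.*

(ii) *For the normal populations in $\mathcal P$: $\tau^2=o(\sqrt n+\min\{n,(p/n)^{1/3}\})$.*

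(iii) *For $p=O(n)$: $\tau^2=o(\max_{k\ge2}\min\{n^{1/k},m^{(k-1)/(k+1)}\})$.*

*Proof.* Statements (i) and (iii) are cases of Theorem 2.4. For (ii), take $m\ge n^{3/2}$ so large that $B_j\le V_1$ for all $j\ge3$. Then $N$ has the stated order. Only the cases $j=1,2$ of Appendix E can occur, and they use only normal populations. □

Table 1 gives the exponent of $N$ for some choices of $p$ and $m$. In case (iii), the required order $k$ grows without bound as the exponent of $m$ decreases to zero.

Table 1. Exponent $\beta$ in $N\asymp n^\beta$, with the smallest order $k$ attaining it in parentheses

| | $m=1$ | $m=n^{1/4}$ | $m=n^{1/2}$ | $m=n$ | $m=n^{3/2}$ |
|---|---|---|---|---|---|
| $p=n$ | 0 | 1/6 (5) | 1/4 (3) | 1/3 (2) | 1/2 (2) |
| $p=n^{3/2}$ | 1/6 (1) | 1/4 (3) | 1/3 (3) | 7/18 (2) | 1/2 (2) |
| $p=n^2$ | 1/3 (1) | 7/18 (2) | 4/9 (2) | 1/2 (2) | 1/2 (2) |
| $p=n^3$ | 2/3 (1) | 2/3 (1) | 2/3 (1) | 2/3 (1) | 2/3 (1) |
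| $p=n^4$ | 1 (1) | 1 (1) | 1 (1) | 1 (1) | 1 (1) |

**3.2. Comparison with the normal approximation.** Let $n_1=n_2=p=n$ and $\boldsymbol\Gamma_1=\boldsymbol\Gamma_2=\mathbf I_p$. Let all factors have the same bounded distribution, with third moment $\gamma\ne0$. Let $\boldsymbol\delta$ have $m=\lfloor n^{2/3}\rfloor$ equal positive entries and all other entries zero, with $\boldsymbol\delta^\top\boldsymbol\delta=n^{3/10}$. Taking $\tau=t\sim n^{3/20}/2$, we get $R_3=O(n^{-1/20})$, so $\hat e_3$ is ratio consistent. On the other hand, Theorem 2.1 gives

$$\log\{e/\Phi(-t)\}=-\{\gamma/48+o(1)\}\,n^{7/60}.$$

The normal approximation is therefore wrong by a factor that grows faster than every power of $n$, even when its parameters are known.

## 4. Conclusion

For independent sub-Gaussian factors with arbitrary well-conditioned loadings, comparable sample sizes and separation at least a power of $n$, we found the exact range in which the misclassification probability of (1.1) can be estimated with vanishing relative error (Theorem 2.4). The estimators $\hat e_1,\hat e_2,\dots$ cover this range. They attain the minimax rate when the Berry–Esseen term $\omega$ is negligible (Theorems 2.2 and 2.3).

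Our tail and eigenvalue conditions are stronger than those used for absolute error in [16]. We have not determined the minimax rate when $\omega$ dominates, or the threshold for the subclass with square loading matrices.

## Appendix

**A. Preliminary.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_j$ for the $\ell^j$ norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The notation $X=O_*(a)$ means that $X/a$ has bounded moments of every fixed order.

We use two known inequalities. Let $\mathbf z$ satisfy (C1), and let $x\ge1$. Each of the following holds with probability at least $1-2\exp(-x)$:

$$|\mathbf z^\top\mathbf Q\mathbf z-\operatorname{tr}(\mathbf Q)|\le C(\sqrt x\,\|\mathbf Q\|_F+x\|\mathbf Q\|),\tag{A.1}$$

$$\sup_{\mathbf v\in\mathcal T}\mathbf v^\top\mathbf z\le C\Big(\mathrm E\sup_{\mathbf v\in\mathcal T}\mathbf v^\top\mathbf g+\sqrt x\,\sup_{\mathbf v\in\mathcal T}|\mathbf v|\Big).\tag{A.2}$$

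Here $\mathbf Q$ is a fixed matrix, $\mathcal T$ is a fixed bounded symmetric set, and $\mathbf g$ is standard normal. The first is the Hanson–Wright inequality [15]. The second follows from Talagrand's majorizing measure theorem; see [13, Theorem 4.1].

Put $\mathbf y_{gi}=\mathbf x_{gi}-\boldsymbol\mu_g$ and $U_g=\{n_g(n_g-1)\}^{-1}\sum_{i\ne j}\mathbf y_{gi}^\top\mathbf y_{gj}$. For $\mathbf x=\boldsymbol\mu_1+\boldsymbol\Gamma_1\mathbf z$, expansion of (1.1) gives $W/(2s)=b-\mathbf w^\top\mathbf z$, where $\mathbf w=\mathbf a+\boldsymbol\xi$ and

$$\mathbf a=-\frac{\boldsymbol\Gamma_1^\top\boldsymbol\delta}{s},\qquad\boldsymbol\xi=-\frac{\boldsymbol\Gamma_1^\top(\bar{\mathbf y}_1-\bar{\mathbf y}_2)}{s},\qquad b=t-\frac{\boldsymbol\delta^\top\bar{\mathbf y}_2}{s}+\frac{U_2-U_1}{2s}.$$

Let $r=\sqrt{m/\rho}$ and $\varepsilon=1/(s\sqrt n)$. Then $B_j=m(\tau/r)^j$ and $\omega=\rho\tau/r$. By (2.1) and (C3),

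$$\varepsilon\asymp\frac{\rho}{\tau\sqrt n},\qquad|\mathbf a|\le1,\qquad\|\mathbf a\|_\infty\lesssim\frac1r,\qquad\sum_i|a_i|^3\lesssim\frac\rho r.\tag{A.3}$$

**Lemma A.1.** *For each $x\ge1$ there is an event $\Omega_x$, of probability at least $1-C\exp(-x)$, on which $\|\boldsymbol\xi\|_\infty\lesssim\varepsilon^{2/3}+\varepsilon\sqrt x$ and*

$$\sqrt n\,|b-t|+\varepsilon^{-1}\Big\{\big||\mathbf w|^2-1\big|+\sum_i(a_i^2+\xi_i^2)|\xi_i|\Big\}\lesssim\sqrt x\,(1+\varepsilon^2x).\tag{A.4}$$

*In particular, the left side of* (A.4) *is $O_*(1)$.*

*Proof.* The variable $\boldsymbol\delta^\top\bar{\mathbf y}_2/s$ has sub-Gaussian norm $O(n^{-1/2})$. Each $U_g/s$ is a centered quadratic form in the training factors. Its matrix has Frobenius norm $O\{\sqrt p/(ns)\}=O(n^{-1/2})$ and operator norm $O(\varepsilon/\sqrt n)$. So (A.1) gives $\sqrt n|b-t|\lesssim\sqrt x+\varepsilon x$.

The vector $\boldsymbol\xi$ is the image of the training factors under a matrix $\mathbf M$ with

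$$\mathbf M\mathbf M^\top=s^{-2}\boldsymbol\Gamma_1^\top(\boldsymbol\Sigma_1/n_1+\boldsymbol\Sigma_2/n_2)\boldsymbol\Gamma_1.$$

Thus $\|\mathbf M\|\lesssim\varepsilon$ and $|\mathbf a|^2+\|\mathbf M\|_F^2=1$. Both $\mathbf a^\top\boldsymbol\xi$ and $\sum_ia_i^2|\xi_i|$ have sub-Gaussian norm $O(\varepsilon)$. Applying (A.1) to $\mathbf M^\top\mathbf M$ gives $||\mathbf w|^2-1|\lesssim\varepsilon\sqrt x+\varepsilon^2x$.

Finally, the rows of $\mathbf M$ have norms $O(\varepsilon)$, and their squared norms sum to at most one. Hence $\mathrm E\|\mathbf M\mathbf g\|_j\lesssim\varepsilon^{1-2/j}$ for $j=3,6$. By duality and (A.2), $\|\boldsymbol\xi\|_j\lesssim\varepsilon^{1-2/j}+\varepsilon\sqrt x$. The case $j=3$ completes (A.4), and the case $j=6$ bounds $\|\boldsymbol\xi\|_\infty$. □

For the factors of $G_1$, put $\psi_i(v)=\log\mathrm E\exp(vz_i)-v^2/2$. By (C1), there is $c_0>0$ such that each $\psi_i$ is analytic on the complex disc $|v|\le c_0$, where

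$$|\psi_i^{(l)}(v)|\le C|v|^{3-l}\qquad(0\le l\le3).\tag{A.5}$$

The function $A$ of (2.2) is $A(h)=\sum_i\psi_i(ha_i)$.

**Lemma A.2.** *If $\tau/r$ is at most a sufficiently small constant, then $h+A'(h)=t$ has a solution $h\in[4t/5,4t/3]$, for which*

$$h=t\{1+O(\omega)\},\qquad|A''(h)|\le\min(1/4,C\omega),\qquad h^2/2+A(h)-ht=D(t)-t^2/2.$$

*Moreover, $|D(t)|\le t^2/3$, and $D(t)=\sum_{j=3}^k\lambda_jt^j+O(B_{k+1})$ for each fixed $k\ge2$.*

*Proof.* Take $c_1$ small. On the disc $|h|\le c_1r$, (A.3) and (A.5) give $|A^{(l)}(h)|\lesssim(\rho/r)|h|^{3-l}$ and $|A''(h)|\le1/4$. For complex $|\zeta|\le c_1r/2$, the map $h\mapsto\zeta-A'(h)$ is a contraction of this disc. Its fixed point is analytic in $\zeta$, is real for real $\zeta$, and satisfies $|h-\zeta|\le|h|/4$.

It follows that $D$ is analytic for $|\zeta|\le c_1r/2$, with $|D(\zeta)|\le5|h|^2/32\le|\zeta|^2/3$ and $|D(\zeta)|\lesssim\rho r^2=m$. Cauchy's estimate gives $|\lambda_j|\le Cm\{2/(c_1r)\}^j$, which bounds the remainder when $t\le c_1r/4$. The displayed relations follow from $t-h=A'(h)$ and the bounds on $A'$ and $A''$. □

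Let $\nu$ be the distribution of the sum of $\mathbf a^\top\mathbf z$ and an independent $\mathcal N(0,1-|\mathbf a|^2)$ variable. Its cumulants are $0,1,\kappa_3,\kappa_4,\dots$, and each is bounded. Put $X_i=t-W^{(-i)}/(2s)$.

**Lemma A.3.** *Let $f=f_0-\int f_0\,d\nu$, where $f_0$ is a fixed polynomial. Then $n^{-1}\sum_if(X_i)=O_p(n^{-1/2})$. Consequently, $\hat t=t+O_p(\tau/\sqrt n)$ and $\hat\kappa_j=\kappa_j+O_p(n^{-1/2})$ for each fixed $j\ge3$.*

*Proof.* Write $X_i=Y_i+t-b_{(-i)}$, where $Y_i=-\mathbf y_{1i}^\top(\bar{\mathbf x}_{1(-i)}-\bar{\mathbf x}_2)/s$. The subscript $(-i)$ indicates deletion of $\mathbf x_{1i}$, with $s$ and $t$ unchanged. The proof of Lemma A.1 gives $t-b_{(-i)}=O_*(n^{-1/2})$ and $Y_i=O_*(1)$. By exchangeability, it suffices to show $\mathrm E\{f(Y_1)f(Y_2)\}=O(n^{-1})$.

As in [16, Appendix D], we separate the interaction of two deleted observations. Put

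$$\mathbf d=\boldsymbol\delta+\frac{\sum_{i\ge3}\mathbf y_{1i}}{n-1}-\bar{\mathbf y}_2,\qquad Y_i^\circ=-\frac{\mathbf y_{1i}^\top\mathbf d}{s},\qquad\eta=-\frac{\mathbf y_{11}^\top\mathbf y_{12}}{(n-1)s}.$$

Then $Y_i=Y_i^\circ+\eta$ for $i=1,2$, and $\eta=O_*(n^{-1/2})$ by (A.1). Taylor's formula gives

$$\mathrm E\{f(Y_1)f(Y_2)\}=\mathrm E\{f(Y_1^\circ)f(Y_2^\circ)\}+2\mathrm E\{\eta f'(Y_1^\circ)f(Y_2^\circ)\}+O(n^{-1}).\tag{A.6}$$

The proof of Lemma A.1 also applies to $\mathbf w^\circ=-\boldsymbol\Gamma_1^\top\mathbf d/s=\mathbf a+\boldsymbol\xi^\circ$, except that $\mathrm E|\mathbf w^\circ|^2=1+O(n^{-1})$. So, given $\mathbf d$, the variable $Y_1^\circ$ has mean zero and variance $1+O_*(\varepsilon+n^{-1})$. For $j\ge3$, its $j$-th cumulant differs from $\kappa_j$ by at most

$$C(1+|\boldsymbol\xi^\circ|)^{j-3}\sum_i\{a_i^2+(\xi_i^\circ)^2\}|\xi_i^\circ|=O_*(\varepsilon).$$

Moments are polynomials in cumulants. Therefore

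$$\mathrm E\{f(Y_1^\circ)\mid\mathbf d\}=O_*(\varepsilon+n^{-1}).\tag{A.7}$$

By conditional independence, the first term on the right of (A.6) is $O(n^{-1})$. Given $\mathbf d$, the expectation in the second term is

$$-\{(n-1)s\}^{-1}\,\mathrm E\{\mathbf y_{11}f'(Y_1^\circ)\mid\mathbf d\}^\top\mathrm E\{\mathbf y_{12}f(Y_2^\circ)\mid\mathbf d\}.$$

This is $O_*(n^{-1})$, because $|\mathrm E(\mathbf y_{11}Z)|^2\le L\,\mathrm E(Z^2)$ for every scalar variable $Z$. This proves the first assertion. The others follow by applying it to the powers of $X_i$. □

**B. Proof of Theorem 2.1.** Put $x_0=\lceil t^2+\log n\rceil$. By (A.3), $\varepsilon^2x_0\to0$. So the right side of (A.4) is $O(\sqrt x)$ for $1\le x\le x_0$. We condition on training data in such an event $\Omega_x$.

(i) Take $h$ from Lemma A.2. Since $\tau=o(\sqrt n)$,

$$\tau\|\boldsymbol\xi\|_\infty\lesssim(\tau/n)^{1/3}+\sqrt{x_0/n}\to0.$$

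Thus $h(\|\mathbf a\|_\infty+\|\boldsymbol\xi\|_\infty)\le c_0$ if $c_*$ is small and $n$ is large. The cumulant generating function of $\mathbf w^\top\mathbf z$ is $\Psi(h)=|\mathbf w|^2h^2/2+\sum_i\psi_i(hw_i)$. We compare it with $\Psi_0(h)=h^2/2+A(h)$. By (A.5), the derivative of $v\mapsto v^l\psi_i^{(l)}(hv)$ is $O(\tau^{3-l}v^2)$. Hence (A.4) gives

$$|\Psi^{(l)}(h)-\Psi_0^{(l)}(h)|\lesssim\tau^{3-l}\varepsilon\sqrt x\qquad(l=0,1,2).$$

Put $\vartheta_x=\omega+\vartheta\sqrt x$. Since $\tau^3\varepsilon\lesssim\vartheta$, Lemmas A.1 and A.2 yield

$$\Psi(h)-hb=D(t)-t^2/2+O(\vartheta\sqrt x),\qquad\Psi''(h)=1+O(\vartheta_x),$$

$$|\Psi'(h)-b|+\sum_i|w_i|^3\lesssim\vartheta_x/\tau.$$

Also $1/2\le\Psi''(h)\le2$, since $\tau\varepsilon\sqrt{x_0}\to0$.

Let $\mathrm E_h$ denote expectation after multiplying the distribution of $\mathbf z$ by $\exp\{h\mathbf w^\top\mathbf z-\Psi(h)\}$. With $q(v)=\exp(-hv)I(v\ge0)$,

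$$e_c=\exp\{\Psi(h)-hb\}\ \mathrm E_h\,q(\mathbf w^\top\mathbf z-b).$$

Under $\mathrm E_h$ the factors are independent and have bounded third absolute moments, and $\mathbf w^\top\mathbf z$ has mean $\Psi'(h)$ and variance $\Psi''(h)$. By the Berry–Esseen theorem [14, Chapter V], the Kolmogorov distance between the distribution of $\mathbf w^\top\mathbf z-b$ and $\mathcal N(0,\Psi''(h))$ is $O(\vartheta_x/\tau)$.

Put $J(v)=\exp(v^2/2)\Phi(-v)=\int_0^\infty\exp(-vy)\phi(y)\,dy$. Then $J(t)\asymp1/\tau$ and $|J'(v)|\le v^{-2}$. Since $q$ has total variation $2$,

$$\mathrm E_h\,q(\mathbf w^\top\mathbf z-b)=J\big(h\sqrt{\Psi''(h)}\big)+O(\vartheta_x/\tau)=J(t)\{1+O(\vartheta_x)\}.$$

With $\tilde e=\Phi(-t)\exp\{D(t)\}$, we conclude that

$$|e_c/\tilde e-1|\lesssim(\vartheta+\omega)\exp(C\sqrt x)\quad\text{on }\Omega_x.$$

Now split the sample space according to the smallest integer $x\in[1,x_0]$ for which $\Omega_x$ occurs. The part indexed by $x$ has probability $O\{\exp(-x)\}$, so these parts contribute $O(\vartheta+\omega)$ to $\mathrm E|e_c/\tilde e-1|$. By Lemma A.2, $\tilde e\ge c\exp(-t^2)$. Hence the remaining event contributes at most $C\exp(-x_0)(1+1/\tilde e)=O(n^{-1})$. The truncation bound is part of Lemma A.2.

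(ii) Here $e_c=\Phi(-b/|\mathbf w|)$. On $\Omega_x$ we have $b/|\mathbf w|=t+O(\sqrt{x/n})$, and $\sqrt{x_0/n}=o(\tau)$. Hence $|\log\{e_c/\Phi(-t)\}|\le CV_1\sqrt x$.

If $V_1$ is below a small constant, the same splitting gives $e/\Phi(-t)=1+O(V_1)$. Otherwise, the inequality $CV_1\sqrt x\le(x+C^2V_1^2)/2$ gives $e/\Phi(-t)\lesssim\exp(C^2V_1^2/2)$. A single event $\Omega_x$ of probability at least $1/2$ gives $e/\Phi(-t)\ge\exp\{-O(V_1)\}/2$. These bounds prove (ii). □

**C. Proof of Theorem 2.2.** Since $B_{k+1}\to0$ and $m\ge1$, we have $\tau/r\to0$ and $\omega\to0$. Also $\vartheta\le2R_k$. By Theorem 2.1, it suffices to show $\log(\hat e_k/\tilde e)=O_p(R_k)$.

For $k\ge2$, Lemma A.3 gives

$$\log\frac{\Phi(-\hat t)}{\Phi(-t)}=O_p(V_2),\qquad\lambda_j(\hat\kappa_3,\dots,\hat\kappa_j)\hat t^{\,j}-\lambda_jt^j=O_p(V_j)\quad(3\le j\le k).\tag{A.8}$$

The omitted part of $D(t)$ is $O(B_{k+1})$, and the assertion follows.

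For $k=1$ we have $\tau^2\rho\to0$, so $p\ge n$ eventually. The identity

$$\hat\mu-\boldsymbol\delta^\top\boldsymbol\delta=2\boldsymbol\delta^\top(\bar{\mathbf y}_1-\bar{\mathbf y}_2)+U_1+U_2-2\bar{\mathbf y}_1^\top\bar{\mathbf y}_2$$

shows that $\hat\mu=\boldsymbol\delta^\top\boldsymbol\delta+O_p(s/\sqrt n)$.

The statistic $Q$ is a $U$-statistic, and $\operatorname{tr}(\mathbf S_1\mathbf S_2)$ is the two-sample $U$-statistic with the same kernel. This kernel has second moment $O(p^2)$. Its first-order projections are centered versions of $\mathbf y_{gi}^\top\boldsymbol\Sigma_{g'}\mathbf y_{gi}/4$, with variance $O(p)$. By the Hoeffding decomposition, both statistics have variance $O(p/n+p^2/n^2)$. Therefore $\hat s_0^2/s_0^2=1+O_p(n^{-1})$.

Since $s_0^2/s^2=1+O(\rho)$, we get $\hat\mu/(2\hat s_0)=t+O_p(n^{-1/2}+\tau/n+\tau\rho)$. Hence $\log\{\hat e_1/\Phi(-t)\}=O_p(R_1)$. Finally, $|D(t)|\lesssim B_3\le B_2$. □

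**D. Proof of Proposition 2.1.** We have $r\to\infty$, so $\kappa_j\to0$ for every $j\ge3$. Also $\vartheta=o(V_k)$ and $V_{k-1}=o(V_k)$. Theorem 2.1, Lemma A.3, (A.8) and the form of $\lambda_k$ give

$$\log(\hat e_k/e)=t^k(\hat\kappa_k-\kappa_k)/k!+o_p(V_k).$$

At the standard normal distribution, the influence function of the $k$-th standardized cumulant is the monic Hermite polynomial $H_k$. Put $f=H_k-\int H_k\,d\nu$. The delta method gives $\hat\kappa_k-\kappa_k=n^{-1}\sum_if(X_i)+o_p(n^{-1/2})$.

We may replace $X_i$ by $Y_i$ here. Indeed,

$$b_{(-i)}-b=\{\mathbf y_{1i}^\top\bar{\mathbf y}_{1(-i)}-U_{1(-i)}\}/(ns)=O_*(n^{-1}),$$

so the change is $(t-b)n^{-1}\sum_if'(Y_i)+O_p(n^{-1})$. This is $o_p(n^{-1/2})$, because $\int f'\,d\nu\to0$. It remains to show that $F=n^{-1/2}\sum_if(Y_i)$ converges in distribution to $\mathcal N(0,k!)$.

Let $\mathcal G$ be generated by all training observations except $\mathbf y=\mathbf y_{11}$. For $i\ge2$, put $\eta_i=-\mathbf y^\top\mathbf y_{1i}/\{(n-1)s\}$ and $Y_i^\circ=Y_i-\eta_i$, which is $\mathcal G$-measurable. Let $F^\circ=n^{-1/2}\sum_{i\ge2}f(Y_i^\circ)$. Then $F=F^\circ+n^{-1/2}\{f(Y_1)+Z\}$, where

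$$Z=\mathbf v^\top\mathbf y+\mathbf y^\top\mathbf Q\mathbf y+O_*(n^{-1/2}),$$

$$\mathbf v=-\frac{\sum_{i\ge2}f'(Y_i^\circ)\mathbf y_{1i}}{(n-1)s},\qquad\mathbf Q=\frac{\sum_{i\ge2}f''(Y_i^\circ)\mathbf y_{1i}\mathbf y_{1i}^\top}{2(n-1)^2s^2}.$$

By (A.2), the matrix with columns $\mathbf y_{1i}$ has operator norm $O_*(\sqrt{p+n})=O_*(s\sqrt n)$. Hence $|\mathbf v|=O_*(1)$ and $\|\mathbf Q\|_F=O_*(n^{-1/2})$. Also $\mathbf y^\top\mathbf Q\mathbf y=\sum_{i\ge2}f''(Y_i^\circ)\eta_i^2/2=O_*(1)$, so $Z=O_*(1)$.

We claim that, in $L^1$,

$$\sqrt n\,\mathrm E\{f(Y_1)\mid\mathcal G\}\to0,\qquad\mathrm E\{f(Y_1)^2\mid\mathcal G\}\to k!,\qquad\mathrm E\{f(Y_1)Z\mid\mathcal G\}\to0.\tag{A.9}$$

The first two statements follow as in (A.7), since $\sqrt n\,\varepsilon\to0$. The quadratic part of $Z$ has conditional variance $O_*(n^{-1})$, so its contribution to the third vanishes by the first. For the linear part, we use the cumulant identity for polynomials,

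$$\mathrm E\{(\mathbf c^\top\mathbf z)f(\mathbf w^\top\mathbf z)\}=\sum_{l=1}^k\frac{\mathrm Ef^{(l)}(\mathbf w^\top\mathbf z)}{l!}\sum_ic_iw_i^l\operatorname{cum}_{l+1}(z_i).$$

We apply it given $\mathcal G$, with $\mathbf c=\boldsymbol\Gamma_1^\top\mathbf v$ and $\mathbf w=\mathbf w_{(-1)}$. The term $l=1$ tends to zero because $\int f'\,d\nu\to0$. The others tend to zero because $\|\mathbf w_{(-1)}\|_\infty=O_*(r^{-1}+\varepsilon^{2/3})$. This proves (A.9).

Let $\varphi$ be the characteristic function of $F$. By exchangeability, $\varphi'(u)=\mathrm i\sqrt n\,\mathrm E\{f(Y_1)\exp(\mathrm iuF)\}$. Expanding the exponential about $F^\circ$ and using (A.9), we obtain $\varphi'(u)=-k!\,u\,\varphi(u)+o(1)$, uniformly for bounded $u$. Hence $\varphi(u)\to\exp(-k!\,u^2/2)$. □

**E. Proof of Theorem 2.3.** Let $\Delta>0$, let $S$ be a centered random variable, and let $\mathbf u\in\mathbb R^p$ be a unit vector. We consider the populations

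$$G_1:\ S\mathbf u+(\mathbf I_p-\mathbf u\mathbf u^\top)\mathbf g,\qquad G_2:\ -\Delta\mathbf u+\mathbf g,$$

where $\mathbf g$ is standard normal and independent of $S$. Since $W$ is orthogonally invariant, $e$ does not depend on $\mathbf u$. Let $P(\Delta,S)$ be the distribution of the training data when $\mathbf u$ is first drawn uniformly from the sphere.

Let $S_0\sim\mathcal N(0,1)$. For $S=S_0$, the separation $t$ increases continuously with $\Delta$. Let $\Delta_0$ and $\Delta_1$ be the values giving $t=\tau$ and $t=2\tau$. We write $\|f\|_\phi$ for the norm in $L^2(\phi)$.

**Lemma A.4.** *Fix $j\ge2$. Let $S$ have density $(1+f)\phi$, where $f$ is orthogonal in $L^2(\phi)$ to all polynomials of degree less than $j$. There is $c_2>0$ such that, if $(1+n\rho^j)\|f\|_\phi^2\le c_2$ and $n$ is large, the total variation distance between $P(\Delta_1,S)$ and $P(\Delta_1,S_0)$ is at most $1/2$.*

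*Proof.* The second sample has the same distribution in both cases, so we condition on it. Given $\mathbf u$, an observation from $G_1$ has density $1+f(\mathbf u^\top\mathbf x)$ relative to $\mathcal N_p(\mathbf 0,\mathbf I_p)$. Mix the first sample over any distribution $\pi$ of $\mathbf u$. By the Hermite expansion of $f$, its chi-squared divergence from a standard normal sample satisfies

$$1+\chi^2\le\mathrm E\exp(n\|f\|_\phi^2\,|\mathbf u^\top\tilde{\mathbf u}|^j),\tag{A.10}$$

where $\mathbf u$ and $\tilde{\mathbf u}$ are independent draws from $\pi$. If $\rho=1$, this proves the lemma.

Let $\rho<1$, so that $p=n\tau^2/\rho^2>n$. Put $\theta=\mathbf u^\top\bar{\mathbf x}_2/|\bar{\mathbf x}_2|$. Bounding $|\bar{\mathbf x}_2|$ below by the length of its component orthogonal to $\mathbf u$, and using (2.1), we get

$$\mathrm E(\theta^2)\le(n_2\Delta_1^2+1)/(p-3)\lesssim\rho.$$

Choose $C_1$ with $\Pr(\theta^2>C_1\rho)\le1/4$. Let $\pi$ be the distribution of $\mathbf u$ given the second sample and the event $\theta^2\le C_1\rho$. Imposing this event changes $P(\Delta_1,S)$ by at most $1/4$ in total variation.

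The density of $\pi$ depends only on $\theta$. Hence $|\mathbf u^\top\tilde{\mathbf u}|\le C_1\rho+|\mathbf v^\top\tilde{\mathbf v}|$, where $\mathbf v$ and $\tilde{\mathbf v}$ are independent uniform unit vectors in dimension $p-1$. The even moments of $\mathbf v^\top\tilde{\mathbf v}$ are at most those of $\mathcal N(0,1/(p-1))$, and $|\mathbf v^\top\tilde{\mathbf v}|^j\le(\mathbf v^\top\tilde{\mathbf v})^2$. So (A.10) is at most

$$\exp\{(2C_1)^jn\rho^j\|f\|_\phi^2\}\ \{1-2^{j+1}n\|f\|_\phi^2/(p-1)\}^{-1/2}\le5/4$$

for small $c_2$. This adds at most $1/4$ to the distance. □

For $j\ge3$, fix a function $g$ with $|g|\le1$ that is orthogonal in $L^2(\phi)$ to the polynomials of degree less than $j$, and satisfies $\int y^jg(y)\phi(y)\,dy\ne0$. For example, let $g\phi$ be a small multiple of the $j$-th Legendre polynomial on $[-1,1]$, and zero elsewhere.

**Lemma A.5.** *Let $z_1,\dots,z_M$ be independent with density $(1+\eta g)\phi$, where $0<\eta\le1/4$. Then they satisfy* (C1), *and $M^{-1/2}\sum_iz_i$ has density $(1+f)\phi$, where $f$ is orthogonal to the polynomials of degree less than $j$ and $\|f\|_\phi\le C\eta M^{1-j/2}$.*

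*Proof.* The first two moments are normal, and $\mathrm E\exp(z_i^2/4)\le5\sqrt2/4<2$. This gives (C1). Let $Z_1,Z_2,\dots$ be independent standard normal variables, and put $\tilde Z_l=l^{-1/2}\sum_{i\le l}Z_i$. Expanding the product density gives

$$f(\tilde Z_M)=\sum_{l=1}^M\binom Ml\eta^l\,\mathrm E\{g(Z_1)\cdots g(Z_l)\mid\tilde Z_M\}.$$

The product $g(Z_1)\cdots g(Z_l)$ is orthogonal to all polynomials of degree less than $jl$, and so is its conditional expectation given $\tilde Z_l$. The correlation of $\tilde Z_l$ and $\tilde Z_M$ is $\sqrt{l/M}$. By Mehler's formula, the $l$-th conditional expectation above has norm at most $(l/M)^{jl/2}$ and no Hermite terms of degree less than $j$. Since $\binom Ml\le(3M/l)^l$,

$$\|f\|_\phi\le\sum_{l=1}^M(3\eta)^l(l/M)^{j/2-1}\le C\eta M^{1-j/2}.\qquad\square$$

We now prove the theorem. Put $T_1=\min(1,V_1)$ and $T_j=\min(1,V_j,B_j)$ for $2\le j\le K+1$. Then

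$$\bar R:=\min(1,R)\le2\max_jT_j.\tag{A.11}$$

To see this, let $j\in\{2,\dots,K+1\}$ be the first index with $B_j\le V_j$. Then $\min(1,R_{j-1})\le T_{j-1}+T_j$. If there is no such index, then $B_{K+1}>V_{K+1}\ge1$ by (A1), so $T_{K+1}=1$.

Pass to a subsequence on which every $T_j/\bar R$ has a limit in $[0,\infty]$. For (i), require also that $\bar R$ is bounded away from zero. By (A.11), some limit is nonzero. Let $j$ be the smallest such index. Then $T_j\ge c\bar R$, and $T_i=o(T_j)$ for $i<j$.

It suffices to find two mixtures $P(\Delta,S)$ of members of $\mathcal P$, at total variation distance at most $1/2$, whose values of $\log e$ differ by at least $cT_j$. Every estimator of $\log e$ then errs by at least $cT_j/2$, with probability at least $1/4$, at some member of $\mathcal P$. This proves both (i) and (ii). Whenever $S$ is normal below, we split it into $\lceil m\rceil$ equal normal factors, so that (C3) holds.

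*Case $j=1$.* Take $S=S_0$ and $\Delta\in[\Delta_0,\Delta_1]$. A sufficient statistic for $\Delta$ is $n_2|\bar{\mathbf x}_2|^2$. It has the noncentral chi-squared density $q_{p,\lambda}$, where $\lambda=n_2\Delta^2\asymp n\tau^2/\rho$. The Poisson mixture formula gives $\partial_\lambda q_{p,\lambda}=(q_{p+2,\lambda}-q_{p,\lambda})/2$, whose $L^1$ norm is at most

$$\tfrac12\sup_{d\ge p}\mathrm E|\chi_d^2/d-1|\le p^{-1/2}.$$

The distance between the mixtures at $\lambda$ and $\lambda'$ is also at most $|\sqrt\lambda-\sqrt{\lambda'}|$, as is seen by fixing $\mathbf u$. Since $p+\lambda\asymp n\tau^2/\rho^2$, this distance is $O\{|\lambda-\lambda'|\rho/(\tau\sqrt n)\}$. We can therefore divide the range of $\lambda$ into $O(\tau\sqrt n)$ steps, each of distance at most $1/2$.

By Theorem 2.1 (ii), $\log e$ changes over the whole range by at least $3\tau^2/2-O(\tau^2/\sqrt n)$. Some step therefore changes it by at least $c\tau/\sqrt n\ge cT_1$.

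*Case $j=2$.* Take $\Delta=\Delta_1$. Compare $S_0$ with $S\sim\mathcal N(0,1+\eta)$, where

$$\eta=c_3T_2/(\tau^2\rho)\le c_3\min\{1,1/(\rho\sqrt n)\}$$

and $c_3$ is small. Here $\|f\|_\phi^2=(1-\eta^2)^{-1/2}-1\le\eta^2$, so Lemma A.4 applies.

The change increases $s^2$ by an amount of order $\eta\rho s^2$. Thus $t$ decreases from $2\tau$ by an amount of order $\eta\rho\tau$, and (C4) still holds. Hence $\log\Phi(-t)$ increases by at least $c\eta\rho\tau^2=cc_3T_2$. The error in Theorem 2.1 (ii) is $O(T_1)=o(T_2)$.

*Case $j\ge3$.* Put $B_j(M)=M(\tau^2\rho/M)^{j/2}$, which decreases in $M$. Let $M$ be the smallest positive integer with $B_j(M)\le c_3T_j$, where $c_3<1$ is chosen below. Since $B_j(m)\ge T_j$, we have $M>m$ and

$$2^{-j}c_3T_j\le B_j(M)\le c_3T_j,\qquad\tau^2\rho/M\le c_3^{2/j}.$$

Take $\Delta=\Delta_1$, and compare $S_0$ with $S=M^{-1/2}\sum_iz_i$ from Lemma A.5. Both choices give identity covariance matrices and $t=2\tau$, and (C3) holds with $M$ in place of $m$. Moreover,

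$$(1+n\rho^j)\|f\|_\phi^2\le C\eta^2\big[1+\{B_j(M)/V_j\}^2\big]\le2C\eta^2.$$

Fix $\eta$ so small that Lemma A.4 applies.

For this $S$, the cumulants $\kappa_3,\dots,\kappa_{j-1}$ vanish and $|\kappa_j|\asymp\eta\rho^{j/2}M^{1-j/2}$. Lemma A.2, with $M$ in place of $m$, gives

$$|D(t)|\ge(c\eta-Cc_3^{1/j})B_j(M).$$

Choose $c_3$ so small that the factor in parentheses is positive and $c_3^{2/j}\le c_*$. Then $|D(t)|\ge c'T_j$ for a constant $c'>0$.

It remains to check that the errors in Theorem 2.1 are $o(T_j)$. For large $n$, $\vartheta\le T_1+T_2=o(T_j)$. The other error is $\omega_M=\rho(\tau^2\rho/M)^{1/2}$. Under (ii), $\omega_M\le\omega=o(T_j)$. Under (i), $T_j$ is bounded away from zero, while

$$\omega_M^{\,j-2}\le\rho(\tau^2\rho/M)^{(j-2)/2}=B_j(M)/\tau^2\to0.$$

So the two values of $\log e$ differ by at least $c'T_j/2$ for large $n$. This completes the proof. □

## References

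[1] M. Aoshima and K. Yata, A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. Ann. Inst. Statist. Math. **66** (2014), 983–1010.

[2] Z. Bai and H. Saranadasa, Effect of high dimension: by an example of a two sample problem. Statist. Sinica **6** (1996), 311–329.

[3] Y.-B. Chan and P. Hall, Scale adjustments for classifiers in high-dimensional, low sample size settings. Biometrika **96** (2009), 469–478.

[4] S. X. Chen and Y.-L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. **38** (2010), 808–835.

[5] H. Cramér, Sur un nouveau théorème-limite de la théorie des probabilités. Actualités Sci. Indust. **736** (1938), 5–23.

[6] I. Diakonikolas, D. M. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. Proc. 58th IEEE Symposium on Foundations of Computer Science (2017), 73–84.

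[7] G. S. Easton and E. Ronchetti, General saddlepoint approximations with applications to L statistics. J. Amer. Statist. Assoc. **81** (1986), 420–430.

[8] A. Feuerverger, On the empirical saddlepoint approximation. Biometrika **76** (1989), 457–464.

[9] S. Gruffaz, M. Fawad and J. Nevalainen, Extreme binary classification: extreme value theory for extreme constraint on false negative. arXiv:2610.09984 (2026).

[10] L. de Haan and A. Ferreira, Extreme Value Theory: An Introduction, Springer, New York 2006.

[11] T. Himeno and T. Yamada, Estimations for some functions of covariance matrix in high dimension under non-normality and its applications. J. Multivariate Anal. **130** (2014), 27–44.

[12] Yu. I. Ingster and I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, New York 2003.

[13] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets. Geometric Aspects of Functional Analysis, Lecture Notes in Math. **2169**, Springer (2017), 277–299.

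[14] V. V. Petrov, Sums of Independent Random Variables, Springer, Berlin 1975.

[15] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. **18** (2013), no. 82.

[16] H. Watanabe, M. Hyodo, Y. Yamada and T. Seo, Estimation of misclassification probability for a distance-based classifier in high-dimensional data. Hiroshima Math. J. **49** (2019), 175–193.
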